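# How Many Absolute Values Does a Generic Abs-Smooth Function Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** An abs-smooth function on $\mathbb R^n$ is evaluated by smooth operations and some number $s$ of absolute values. The linear independence kink qualification (LIKQ) is known to hold everywhere for a generic evaluation procedure. It is shown that the same function can then be evaluated exactly with at most $n$ absolute values, however large $s$ is and however deeply they are nested. Generically, the minimum equals the largest number of simultaneously active switches. If the new procedure must again satisfy LIKQ everywhere, the generic minimum is instead the length of a longest chain of intersecting kinks, which can be $s$ already in the plane. If all smooth operations must be real analytic, the generic minimum is $\log_2N+O_n(\log\log N)$, where $N$ is the number of smooth pieces.

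## 1 Introduction

A program built from smooth operations and the absolute value represents a function $\varphi\colon\mathbb R^n\to\mathbb R$ in the form
$$\varphi(x)=f(x,|z|,z),\qquad z=c(x,|z|,z),$$
where $z\in\mathbb R^s$ lists the arguments of the absolute values in the order of their evaluation [Gri13]. The number $s$ of these *switches* is the usual measure of nonsmoothness. It is also the number of complementarity pairs in the associated complementarity problem [HKS21]. However, $s$ belongs to the procedure $(f,c)$, and one function has many procedures.

The linear independence kink qualification (LIKQ) of [GW16], which makes optimality conditions checkable in polynomial time, likewise belongs to the procedure. Baumgärtner, Bethke, Shyshkanova and Walther [BBSW24] proved that, for each fixed $s$, it holds everywhere for an open and dense set of procedures. This raises the question of how many of the $s$ switches the resulting functions really need, and how many are needed only to keep LIKQ.

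Earlier work on economical representations concerns piecewise linear functions and affine operations. A bound on the nesting depth in terms of $n$ was conjectured in [GBRS15]. Such a bound follows from the representation by maxima of $n+1$ affine functions in [WS05], see [ABMM18]. The minimal arity of these maxima is determined in [KPS24], and network sizes are bounded in terms of the number of pieces in [CGR22]. In that setting the number of absolute values cannot be bounded in terms of $n$, since $m$ of them produce at most $2^m$ affine pieces.

The closest analogue of the first result below comes from real algebraic geometry. Averkov and Bröcker [AB12] showed that a set defined by non-strict polynomial inequalities, at most $\kappa$ of which are active at any point of the set, can be defined by $\kappa+1$ such inequalities. There only a set has to be reproduced. Here the function values must be reproduced, and the order of evaluation must be respected.

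This paper determines the generic number of absolute values in three settings. The quantities in the table are defined in Section 2. The last column refers to $\sum_{i=1}^s|a_i^Tx-b_i|$ for $s\ge n\ge2$ hyperplanes in general position.

| Admissible procedures | Generic minimum | Example |
|---|---|---|
| smooth (Theorem 11) | $\kappa(c)\le n$ | $n$ |
| smooth with LIKQ everywhere (Theorem 14) | $h(c)$ | $s$ |
| real analytic (Theorem 19) | $\log N(c)+O_n(\log\log N(c))$ | $(n+o(1))\log s$ |

All representations are exact on the whole of $\mathbb R^n$ and use no additional inputs. Only absolute values are counted, and no bound on the cost of the smooth operations is claimed.

Sections 2 and 3 collect the required notions. Section 4 shows how distant kinks can share a switch, Section 5 shows how LIKQ restricts this sharing, and Section 6 treats analytic procedures. Section 7 lists open questions.

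Throughout, $[m]=\{1,\dots,m\}$, $a_+=\max\{a,0\}$ and $z_{<i}=(z_1,\dots,z_{i-1})$. Logarithms have base 2, and the constants in $O_n(\cdot)$ depend only on $n$. Supports are closed. The class $C^\omega$ consists of the functions that are real analytic on the whole space.

## 2 Prerequisites from abs-smooth optimization

**Definition 1 (Evaluation procedures).** Let $k\in\{1,2,\dots,\infty,\omega\}$. A *switching function* $c$ of class $C^k$ with $s$ switches consists of functions $c_i\in C^k(\mathbb R^{n+2(i-1)})$, $i\in[s]$. Its *switching vector* $z=z(x)$ is given by $z_i=c_i(x,|z_{<i}|,z_{<i})$. For $f\in C^k(\mathbb R^{n+2s})$, the pair $(f,c)$ is a *procedure* for $\varphi(x)=f(x,|z(x)|,z(x))$. A switching function $\hat c$ of the same class *simulates* $c$ if every function with a $C^k$ procedure $(f,c)$ also has a $C^k$ procedure $(\hat f,\hat c)$.

The $i$-th *kink* is $K_i=\{z_i=0\}$, and $\alpha(x)=\{i: x\in K_i\}$ is the set of *active* switches. For $\sigma\in\{-1,0,1\}^s$ let $\alpha(\sigma)=\{i:\sigma_i=0\}$ and
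$$S_\sigma=\{x:\operatorname{sign}z(x)=\sigma\},\qquad U_\sigma=\{x:\sigma_iz_i(x)>0\text{ whenever }\sigma_i\neq0\}.$$
Objects belonging to a second procedure carry a hat.

It is convenient to eliminate the inactive switches. For $v\in\mathbb R^{\alpha(\sigma)}$ define recursively
$$Z^\sigma_i(x,v)=c_i(x,Y^\sigma_{<i},Z^\sigma_{<i}),\qquad Y^\sigma_i(x,v)=\begin{cases}\sigma_iZ^\sigma_i(x,v),&\sigma_i\ne0,\\ v_i,&\sigma_i=0,\end{cases}$$
and put $F^\sigma=f(x,Y^\sigma,Z^\sigma)$. These functions are of class $C^k$ everywhere, and $Z_i^\sigma$ depends on $v_j$ only for $j<i$. By induction on $i$, one has $x\in S_\sigma$ if and only if $\operatorname{sign}Z^\sigma(x,0)=\sigma$, and
$$z=Z^\sigma(x,|z_{\alpha(\sigma)}|),\qquad \varphi=F^\sigma(x,|z_{\alpha(\sigma)}|)\qquad\text{on }U_\sigma. \tag{1}$$

At $x\in S_\sigma$ and for active $i,j$ set
$$g_i=\nabla_xZ_i^\sigma(x,0),\qquad L_{ij}=\partial_{v_j}Z_i^\sigma(x,0),\qquad \beta_j=\partial_{v_j}F^\sigma(x,0).$$
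By (1), the directional derivatives $\zeta_i(d)=z_i'(x;d)$ of the active switches and that of $\varphi$ satisfy
$$\zeta_i(d)=g_i^Td+\sum_{j<i}L_{ij}|\zeta_j(d)|,\qquad \varphi'(x;d)=\nabla_xF^\sigma(x,0)^Td+\sum_j\beta_j|\zeta_j(d)|, \tag{2}$$
where the sums run over active indices.

**Definition 2 (LIKQ).** LIKQ holds at $x$ if the vectors $g_i$, $i\in\alpha(x)$, are linearly independent. A switching function is *regular* if LIKQ holds at every $x\in\mathbb R^n$.

This is the condition of [GW16, BBSW24], because $\mathrm D_xZ^\sigma(x,0)=(I-\mathrm D_2c\operatorname{diag}(\sigma)-\mathrm D_3c)^{-1}\mathrm D_1c$. By (2), the common kernel of the $g_i^T$ is the common zero set of the $\zeta_i$. Hence LIKQ at $x$ depends only on the germs of the active functions $z_i$, up to their signs and their order.

**Definition 3 (Counting switches).** The least number of switches in a $C^k$ procedure for $\varphi$ is denoted by $\mu_k(\varphi)$. If only regular switching functions are admitted, it is denoted by $\mu_k^{\mathrm{LIKQ}}(\varphi)$.

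A *sheet* of $c$ with *index* $i$ is a connected component of $K_i$. A *chain* is a sequence of sheets with strictly increasing indices in which consecutive sheets intersect. Let

- $\kappa(c)=\max_x|\alpha(x)|$,
- $h(c)$ be the largest number of sheets in a chain,
- $N(c)$ be the number of $\sigma\in\{-1,1\}^s$ with $S_\sigma\ne\emptyset$.

Clearly $\kappa(c)\le h(c)\le s$, and $\kappa(c)\le n$ if $c$ is regular.

**Example 4 (Least absolute deviations).** Let $s\ge n\ge 2$, $z_i=a_i^Tx-b_i$ and $\varphi=\sum_i|z_i|$. Assume that any $n$ of the $a_i$ are independent and that no $n+1$ of the hyperplanes meet. Then $c$ is regular, $\kappa(c)=n$, $h(c)=s$ and $N(c)=\sum_{j=0}^n\binom sj$.

**Example 5 (No reduction without genericity).** The folding construction of [BN01] on $\mathbb R^2=\mathbb C$ reads
$$p_0=x,\qquad z_l=\operatorname{Im}p_{l-1},\qquad p_l=e^{-\mathrm i\pi/2^l}\big(\operatorname{Re}p_{l-1}+\mathrm i|z_l|\big),\qquad\varphi=\operatorname{Re}p_s.$$
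It divides the plane into $2^s$ equal sectors, and on each of them $\varphi$ is the inner product with the unit bisector. For a $C^1$ procedure with $m$ switches, (2) shows that $\varphi=\varphi'(0;\cdot)$ has at most $2^m$ linear pieces. Thus $\mu_1(\varphi)=s$.

## 3 Prerequisites from topology

Besides partitions of unity and invariance of domain, three classical facts are used.

- **(T1)** Every finite open cover of $\mathbb R^n$ has an open shrinking in which each point lies in at most $n+1$ sets [HW41].
- **(T2)** In a connected $d$-dimensional Lipschitz manifold, a closed set of Hausdorff dimension at most $d-2$ has a connected and dense complement [HW41, Chapters IV and VII].
- **(T3)** Every continuous function on $\mathbb R^n$ is a uniform limit of real analytic functions [Whi34, Lemma 6].

**Lemma 6 (Switches as coordinates).** *Let $c$ be regular, $x_0\in S_\sigma$ and $\alpha=\alpha(\sigma)$. There is a linear map $\ell$ such that $x\mapsto(z_\alpha(x),\ell(x-x_0))$ is a bi-Lipschitz map from a neighborhood of $x_0$ in $U_\sigma$ onto an open cube around $0\in\mathbb R^n$.*

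*Proof.* Choose the rows of $\ell$ so that they complete the $g_i^T$ to a basis. By the implicit function theorem, the system $Z^\sigma_\alpha(x,v)=\zeta$, $\ell(x-x_0)=\xi$ has a locally unique $C^1$ solution $x=X(v,\zeta,\xi)$. By (1) and the triangular dependence on $v$, the Lipschitz map $(\zeta,\xi)\mapsto X(|\zeta|,\zeta,\xi)$ is the required local inverse. ∎

For regular $c$ this has the following consequences. A nonempty intersection of $r$ different kinks is a Lipschitz manifold of dimension $n-r$. The sheets are closed, are open in their kinks, and form a locally finite family. If $S_\sigma\neq\emptyset$ and $\sigma'$ arises from $\sigma$ by replacing some zeros by signs, then $S_{\sigma'}\ne\emptyset$.

For $k\le\infty$, procedures carry the product of the strong Whitney $C^k$ topologies of $f,c_1,\dots,c_s$. A property is *generic* if it holds on a countable intersection of open and dense sets. Such an intersection is dense, see [Hir76, Chapter 2].

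**Theorem 7 (Genericity of LIKQ [BBSW24, Theorem 16, Remark 17]).** *For $n<k\le\infty$, the regular switching functions of class $C^k$ form an open and dense set.*

The lower bounds require in addition that the switches have an effect. A point is called *nondegenerate* if $\beta_j\ne0$ for all active $j$ and $L_{ij}\neq0$ for all active $j<i$. A procedure is *nondegenerate* if $c$ is regular and the nondegenerate points are dense in every $S_\sigma$.

**Lemma 8 (Genericity of nondegeneracy).** *For $n<k\le\infty$, a generic $C^k$ procedure is nondegenerate.*

*Proof.* Fix $\sigma$ and an open ball $B$ with rational center and radius. Let $\mathcal Q$ be the set of procedures with regular $c$ and $S_\sigma\cap B\ne\emptyset$. Let $\mathcal P\subseteq\mathcal Q$ consist of those for which $S_\sigma\cap B$ contains a nondegenerate point. By LIKQ, $Z^\sigma_{\alpha(\sigma)}(\cdot,0)$ is a submersion at the points of $S_\sigma$. These zeros persist under $C^1$-small perturbations, so both sets are open by Theorem 7.

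Take a procedure in $\mathcal Q$ and $x\in S_\sigma\cap B$. Write $y_j$ for the argument that receives $|z_j|$. For an active $i$, add to $c_i$ the term
$$\varepsilon_i\psi_i\sum_{j\in\alpha(\sigma),\,j<i}y_j,$$
where $\psi_i$ is smooth, has compact support, and equals 1 near the argument of $c_i$ at $x$. This keeps $x$ in $S_\sigma$, adds $\varepsilon_i$ to every $L_{ij}$ with $j<i$, and leaves the earlier rows of $L$ unchanged. Treating the active indices in increasing order, and finally $f$ in the same way, makes $x$ nondegenerate by an arbitrarily small perturbation. Thus $\mathcal P$ is dense in $\mathcal Q$.

The union of $\mathcal P$ and the complement of $\overline{\mathcal Q}$ is therefore open and dense. A procedure with regular $c$ that lies in all of these countably many sets is nondegenerate. ∎

## 4 Sufficiency of $n$ absolute values

One new switch can do the work of different old switches in different regions. The difficulty is that the new switches must have a single order of evaluation on all of $\mathbb R^n$. The next definition isolates what is needed for this.

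**Definition 9 (Routings).** An *$m$-routing* of $c$ is a family of open sets $O_{ij}\subseteq\mathbb R^n$, $i\in[s]$, $j\in[m]$, such that

- **(R1)** $K_i\subseteq\bigcup_jO_{ij}$ for every $i$,
- **(R2)** $O_{i'j'}\cap O_{ij}\ne\emptyset$ and $i'<i$ imply $j'<j$.

*Weights* for the routing are $C^\infty$ functions $a_{ij}\ge0$, supported in $O_{ij}$, such that $\sum_ja_{ij}\le1$ with equality near $K_i$.

Weights exist by (R1) and a partition of unity. By (R2), the sets $O_{1j},\dots,O_{sj}$ are pairwise disjoint for each $j$.

**Lemma 10 (Sharing switches).** *Let $c$ be of class $C^k$, $1\le k\le\infty$, with an $m$-routing and weights. Let*
$$w_j=d_j+\sum_ie_{ij}z_i,\qquad j\in[m],$$
*where $d_j,e_{ij}\in C^\infty(\mathbb R^n)$ and $e_{ij}$ is supported in $O_{ij}$. Assume that each $r_j=|w_j|-\sum_ia_{ij}|z_i|$ is of class $C^\infty$. Then $w$ is the switching vector of a $C^k$ switching function that simulates $c$.*

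*Proof.* Choose $\chi_{ij}\in C^\infty$ supported in $O_{ij}$ and equal to 1 on the support of $a_{ij}$. The function $b_i=(1-\sum_ja_{ij})\operatorname{sign}z_i$ is of class $C^\infty$, since it vanishes near $K_i$ and the sign is locally constant elsewhere. Disjointness gives $\chi_{ij}(|w_j|-r_j)=a_{ij}|z_i|$, and hence
$$|z_i|=b_iz_i+\sum_j\chi_{ij}\,(|w_j|-r_j). \tag{3}$$
Define $C^k$ functions of $(x,v)\in\mathbb R^n\times\mathbb R^m$ recursively by
$$\tilde Z_i=c_i(x,\tilde Y_{<i},\tilde Z_{<i}),\qquad \tilde Y_i=b_i\tilde Z_i+\sum_j\chi_{ij}\,(v_j-r_j).$$
By (3) and induction, $\tilde Z(x,|w|)=z$ and $\tilde Y(x,|w|)=|z|$. Put
$$\hat c_j(x,v)=d_j(x)+\sum_ie_{ij}(x)\tilde Z_i(x,v),\qquad \hat f(x,v)=f(x,\tilde Y,\tilde Z).$$
Then $w=\hat c(x,|w|)$ and $\varphi=\hat f(x,|w|)$.

It remains to check the order of evaluation. For fixed $x$, the function $\tilde Z_i(x,\cdot)$ can depend on $v_{j'}$ only if $x\in O_{i'j'}$ for some $i'<i$. If $e_{ij}(x)\ne0$, then (R2) forces $j'<j$. Thus $\hat c_j$ is independent of $v_j,\dots,v_m$. ∎

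**Theorem 11 (The number of absolute values).** *Let $(f,c)$ be a $C^k$ procedure for $\varphi$, where $1\le k\le\infty$.*

*a) Some $C^k$ switching function with $\kappa(c)$ switches simulates $c$. It can be chosen to satisfy LIKQ on any given closed discrete set $D$ on which $c$ satisfies LIKQ.*

*b) If LIKQ holds at $x$ and $\beta_i\ne0$ for all $i\in\alpha(x)$, then $\mu_1(\varphi)\ge|\alpha(x)|$.*

*In particular, for $k>n$ and every $s$, one has $\mu_k(\varphi)\le n$ on an open and dense set of procedures, and generically $\mu_1(\varphi)=\mu_k(\varphi)=\kappa(c)$.*

The routing in the proof follows the selection rule of systematic sampling [Mad49].

*Proof.* a) Write $\kappa=\kappa(c)$. For $\kappa=s$ there is nothing to prove, and for $\kappa=0$ Lemma 10 applies to the empty routing. Otherwise, the $(\kappa+1)$-st smallest of the numbers $|z_1(x)|,\dots,|z_s(x)|$ is a positive continuous function of $x$. Choose a positive continuous $\delta$ below it, such that at each point of $D$ it is also below all nonzero $|z_i|$. Put
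$$\theta_i=\Big(1-\frac{|z_i|}{\delta}\Big)_+,\qquad T_i=\frac{\kappa+1}{\kappa}(\theta_1+\dots+\theta_i),\qquad O_{ij}=\{T_{i-1}<j<T_i\},\quad j\in[\kappa].$$
At most $\kappa$ of the $\theta_i$ are nonzero at any point, so $0=T_0\le\dots\le T_s\le\kappa+1$. On $K_i$ the interval $(T_{i-1},T_i)$ is longer than 1 and therefore contains an element of $[\kappa]$. This is (R1). At a point of $O_{i'j'}\cap O_{ij}$ with $i'<i$ one has $j'<T_{i'}\le T_{i-1}<j$, which is (R2).

Choose weights and set $e_{ij}=a_{ij}$. Let $d_j\ge0$ be a $C^\infty$ function whose zero set is $\bigcup_i\operatorname{supp}a_{ij}$. At most one summand of $w_j$ is nonzero at any point. Thus $r_j=d_j$, and Lemma 10 applies.

Let $x\in D$ have the active indices $i_1<\dots<i_p$. Then $\theta_i(x)$ is 1 for these indices and 0 for all others. It follows that $x\in O_{ij}$ exactly for the pairs $(i,j)=(i_l,l)$, $l\in[p]$. Hence $w_l=z_{i_l}$ near $x$ for $l\le p$, while $w_j(x)=d_j(x)>0$ for $j>p$. So LIKQ at $x$ is preserved.

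b) Let $\psi=\varphi'(x;\cdot)$, and consider any $C^1$ procedure for $\varphi$ with $m$ switches. The common kernel $W$ of its vectors $\hat g_j^T$ at $x$ has codimension at most $m$. By (2), $t\mapsto\psi(d+te)$ is affine for all $d\in\mathbb R^n$ and $e\in W$. It suffices to show that $g_i^Te=0$ for all $e\in W$ and $i\in\alpha(x)$.

Suppose that this fails for some $e$, and let $i$ be the first active index with $g_i^Te\ne0$. All indices below are active. By LIKQ and (2), the map $d\mapsto\zeta(d)$ is onto. For any signs $\varepsilon_j$ there is thus a $d$ with $\zeta_i(d)=0$ and $\zeta_j(d)=\varepsilon_j$ for $j\ne i$. For small $t$, (2) shows that $\psi(d+te)$ is an affine function of $t$ plus
$$\Big(\beta_i+\sum_{j>i}\beta_j\varepsilon_jq_j\Big)\,|t\,g_i^Te|,\qquad\text{where}\quad q_j=L_{ji}+\sum_{i<l<j}L_{jl}\varepsilon_lq_l .$$
Since $q_j$ does not depend on $\varepsilon_j$, the average of the bracket over all signs is $\beta_i\neq0$. For some choice of signs the function is therefore not affine, a contradiction.

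The last assertion follows from Theorem 7 and Lemma 8, by applying b) at a nondegenerate point with $\kappa(c)$ active switches. ∎

**Remark 12 (Constraints).** The new switching function does not depend on $f$, so it serves an objective and any number of constraints at once. Hence a generic abs-smooth optimization problem in $n$ variables can be written with at most $n$ switches, without changing its objective or its constraint functions.

## 5 The price of LIKQ

In Theorem 11 a kink is handed from one switch to another, and both vanish in the region of the handover. The following lemma shows that no handover of any kind is compatible with LIKQ.

**Lemma 13 (Rigidity of sheets).** *Let $(f,c)$ and $(\hat f,\hat c)$ be $C^1$ procedures for $\varphi$ with regular switching functions. Assume that the points where $\varphi$ is not differentiable are dense in $\bigcup_iK_i$.*

*a) Every sheet $A$ of $c$ is a relatively open subset of a single kink $\hat K_{\lambda(A)}$. Different sheets that intersect have different labels $\lambda$.*

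*b) If $(f,c)$ is nondegenerate, then $\lambda$ increases strictly along every chain.*

*Proof.* Since $\varphi$ is differentiable outside the closed set $\bigcup_j\hat K_j$, this set contains every sheet of $c$. Let $E$ be the closed set of points where $c$ or $\hat c$ has at least three active switches. By Lemma 6, it has Hausdorff dimension at most $n-3$, and it is empty for $n\le2$.

The following description applies to either switching function, by (1) and Lemma 6.

> $(*)$ Let exactly the switches $i<i'$ be active at $x$. Near $x$, the kink $K_i$ is a $C^1$ hypersurface with normal $g_i$ at $x$. The two sets $K_{i'}\cap\{\pm z_i>0\}$ are $C^1$ hypersurfaces that accumulate at $x$, and their normals tend to $g_{i'}\pm L_{i'i}g_i$. Neither limit is parallel to $g_i$, and the two limits are parallel only if $L_{i'i}=0$.

a) The first claim is that near each $x\in A\setminus E$ the sheet $A$ coincides with some $\hat K_j$. By invariance of domain, it suffices to prove a local inclusion.

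Assume first that the index of $A$ is the smallest one in $\alpha(x)$. Then $A$ is a $C^1$ hypersurface near $x$. If $\hat c$ has only one active switch at $x$, the inclusion is clear. Otherwise let $j<j'$ be its active switches.

- If the normal of $A$ at $x$ is not parallel to $\hat g_j$, then $A\cap\hat K_j$ is nowhere dense in $A$ near $x$. Hence $A\subseteq\hat K_{j'}$ near $x$.
- If it is parallel to $\hat g_j$, then $A\setminus\hat K_j$ cannot accumulate at $x$. Indeed, near $x$ this set lies in $\hat K_{j'}\setminus\hat K_j$ and has the same normals, to which $(*)$ applies. Hence $A\subseteq\hat K_j$ near $x$.

In the remaining case, $x$ lies on exactly one further sheet $B$, of smaller index. By the first case, $B=\hat K_j$ near $x$ for some $j$. The set $A\setminus B$ is dense in $A$, and near $x$ it must lie in the only other active kink of $\hat c$. That kink is closed, so it contains $A$ near $x$. This proves the claim.

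The index in the claim is unique, because two kinks of $\hat c$ meet in dimension $n-2$. It is thus locally constant on $A\setminus E$, which is connected and dense in $A$ by (T2). Therefore $A$ lies in one kink $\hat K_{\lambda(A)}$, and it is open there by invariance of domain. Two intersecting sheets with the same label would coincide near a common point, which Lemma 6 excludes.

b) Let $A$ and $A'$ intersect and have indices $i<i'$. Their intersection has dimension $n-2$, so it contains a point outside $E$. By nondegeneracy it contains a nondegenerate point $x\notin E$. The active switches of $\hat c$ at $x$ are exactly $\lambda(A)$ and $\lambda(A')$. If $\lambda(A')<\lambda(A)$, then $(*)$ for $\hat c$ shows that $A'$ is a $C^1$ hypersurface near $x$. This contradicts $(*)$ for $c$, since $L_{i'i}\ne0$. ∎

**Theorem 14 (The number of absolute values under LIKQ).** *Let $1\le k\le\infty$. Every regular $C^k$ switching function $c$ is simulated by a regular one with $h(c)$ switches. If $(f,c)$ is a nondegenerate $C^k$ procedure for $\varphi$, which is generically the case for $k>n$, then*
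$$\mu_1^{\mathrm{LIKQ}}(\varphi)=\mu_k^{\mathrm{LIKQ}}(\varphi)=h(c).$$

*Proof.* For a nondegenerate procedure, the nondegenerate points with exactly one active switch are dense in $\bigcup_iK_i$. By (2), $\varphi$ is not differentiable at these points. The lower bound thus follows from Lemma 13 b).

For the upper bound, label each sheet $A$ with the largest length of a chain that ends in $A$. The labels lie in $[h(c)]$ and increase strictly along chains. In particular, sheets with the same label are disjoint. Let $H_j$ be the union of the sheets with label $j$, and $H_{ij}$ the union of those among them that have index $i$.

Let $C_A$ be the union of all sheets disjoint from $A$. It is closed by local finiteness, so
$$O_A=\{x:\operatorname{dist}(x,A)<\operatorname{dist}(x,C_A)\}$$
is an open neighborhood of $A$, where $\operatorname{dist}(x,\emptyset)=\infty$. Disjoint sheets have disjoint neighborhoods. Let $O_{ij}$ be the union of the $O_A$ over all sheets with index $i$ and label $j$. These sets form an $h(c)$-routing with
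$$K_i\cap O_{ij}=H_j\cap O_{ij}=H_{ij}.$$
Choose weights. Since $H_{ij}$ misses $O_{ij'}$ for $j'\ne j$, one has $a_{ij}=1$ near $H_{ij}$.

There is a locally constant function $\varepsilon_j\colon\mathbb R^n\setminus H_j\to\{-1,1\}$ that equals $\operatorname{sign}z_i$ or $-\operatorname{sign}z_i$ near each point of each $H_{ij}$. Indeed, at every point of $\mathbb R^n$ there are exactly two germs of such functions. These germs form a two-sheeted covering of $\mathbb R^n$, which has a section because $\mathbb R^n$ is simply connected.

The product $\varepsilon_j\operatorname{sign}z_i$ extends to a locally constant function on $O_{ij}$. Hence
$$e_{ij}=a_{ij}\,\varepsilon_j\operatorname{sign}z_i,\qquad d_j=\varepsilon_j\Big(1-\sum_ia_{ij}\Big)$$
extend to $C^\infty$ functions on $\mathbb R^n$. The resulting $w_j$ satisfies
$$|w_j|=1-\sum_ia_{ij}+\sum_ia_{ij}|z_i|,$$
so Lemma 10 applies. The zero set of $w_j$ is $H_j$, and $w_j=\pm z_i$ near each point of $H_{ij}$. At every point, the germs of the active new switches are therefore those of the active old ones, up to sign. Thus the new switching function is regular. ∎

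**Remark 15 (The gap is stable).** Let $c$ be close, in the strong Whitney topology, to the switching function of Example 4. By induction, each $z_i$ differs from $a_i^Tx-b_i$ by a function with a small Lipschitz constant. Each $K_i$ is then a graph over a hyperplane and hence connected. For $i\ne j$, the restriction of $(z_i,z_j)$ to the span of $a_i,a_j$ is a small Lipschitz perturbation of an invertible affine map, so $K_i$ meets $K_j$. Therefore $h(c)=s$. For $k>n$, a generic procedure in this open set has $\mu_k\le n$ and $\mu_k^{\mathrm{LIKQ}}=s$.

## 6 Analytic evaluation procedures

The elementary operations of actual programs are typically analytic, whereas the cutoff functions used above are not. In the analytic class, cutoff functions must themselves be paid for with absolute values.

**Definition 16 (Partitions of unity).** All partitions of unity in this section are finite, continuous and nonnegative.

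A partition $(\rho_\nu)$ has *cost* $m$ if $\rho_\nu(x)=R_\nu(x,|u(x)|)$ with $u\in C^\omega(\mathbb R^n;\mathbb R^m)$ and $R_\nu\in C^\omega(\mathbb R^{n+m})$. It is *subordinate* to a cover if each set $\{\rho_\nu>0\}$ lies in a member of the cover.

The *carrier* of a partition $(t_q)$ at $x$ is $\{q:t_q(x)>0\}$. The partition has *size* $M$ if at most $M$ different carriers occur, each with at most $n+1$ elements.

Let $m>n$, and let $u\in C^\omega(\mathbb R^n;\mathbb R^m)$ have at most $n$ vanishing components at each point. Such a map is called an *address*. A *word* is a vector $\tau\in\{-1,0,1\}^m$ with exactly $n$ zeros. Put
$$V_\tau=\{x:\tau_lu_l(x)>0\text{ whenever }\tau_l\ne0\},\qquad \rho_\tau=\frac{\prod_{\tau_l\ne0}\frac14\big(|u_l|+\tau_lu_l\big)^2}{\sum_{I\subseteq[m],\,|I|=m-n}\ \prod_{l\in I}u_l^2}. \tag{4}$$
The denominator is a positive analytic function of $x$, and it is the sum of the numerators over all words. Thus $(\rho_\tau)$ is a partition of unity of cost $m$ with $\{\rho_\tau>0\}=V_\tau$.

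**Lemma 17 (Random addresses).** *Let $(t_q)$ have size $M$, and let the integers $m>n$ and $r\ge2$ satisfy*
$$2^m\big(M(m+1)^{3n}2^{-m}\big)^r<1 .$$
*Then there is an address with $m$ components such that no $V_\tau$ contains $r$ points with pairwise disjoint carriers.*

*Proof.* Order the indices $q$ and divide $[0,1)$ into consecutive half-open intervals $J_q(x)$ of lengths $t_q(x)$. For $l\in[m]$ let $p_l=(l-\frac12)/m$, and let $q(l,x)$ be the index whose interval contains $p_l$. The *pattern* of $x$ consists of its carrier and the map $l\mapsto q(l,x)$. This map is monotone with values in the carrier, so there are at most $M(m+1)^n$ patterns.

Choose independent uniform signs $\xi_{q,l}$, and assign to the pattern of $x$ the code $(\xi_{q(l,x),l})_{l\in[m]}$. Each code is uniform on $\{-1,1\}^m$, and patterns with pairwise disjoint carriers have independent codes. A Hamming ball of radius $2n$ has at most $(m+1)^{2n}$ elements. By the union bound and the hypothesis, the signs can be fixed so that none of the $2^m$ such balls contains the codes of $r$ patterns with pairwise disjoint carriers.

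The functions
$$\bar u_l(x)=\sum_q\xi_{q,l}\operatorname{dist}\big(p_l,\mathbb R\setminus J_q(x)\big)$$
are continuous, and only the term $q=q(l,x)$ can be nonzero. The intervals have at most $n$ endpoints other than 0 and 1. Each of these is closer than $1/(2m)$ to at most one $p_l$. Hence $|\bar u_l(x)|\ge1/(2m)$ for all but at most $n$ indices $l$.

By (T3), choose analytic $u_l$ with $|u_l-\bar u_l|<1/(2m)$. Then $\operatorname{sign}u(x)$ agrees with the code of $x$ in all but at most $n$ places, so $u$ is an address. For $x\in V_\tau$, the code of $x$ lies within distance $2n$ of the vector obtained from $\tau$ by replacing its zeros by ones. The choice of the signs gives the assertion. ∎

Taking $r=2$ costs about $2\log M$ switches. The factor 2 can be removed by allowing a few collisions and resolving them with a second, much shorter address. This idea is borrowed from two-level hashing [FKS84].

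**Lemma 18 (Cheap partitions of unity).**

*a) Every open cover of $\mathbb R^n$ by $P\ge2$ sets has a subordinate partition of unity of cost $O_n(\log P)$.*

*b) If $(t_q)$ has size $M$, then the cover by the sets $\{t_q>0\}$ has a subordinate partition of unity of cost at most $\log M+O_n(\log\log(M+3))$.*

*Proof.* a) By (T1) there is a partition $(t_q)_{q\in[P]}$ whose carriers have at most $n+1$ elements, such that $\{t_q>0\}$ lies in the $q$-th set of the cover. Its barycentric subdivision is the partition
$$t'_I=|I|\Big(\min_{q\in I}t_q-\max_{q\notin I}t_q\Big)_+,\qquad\emptyset\ne I\subseteq[P],$$
where an empty maximum is 0. The carrier of $t'$ at $x$ is a nested family of subsets of the carrier of $t$ at $x$. So $t'$ has size $O_n(P^{n+1})$, and Lemma 17 applies to it with $r=2$ and $m=O_n(\log P)$.

Fix $x_0\in V_\tau$ and an element $q$ of the smallest set in its nested family. The family of any $x\in V_\tau$ shares a set with that of $x_0$, and this set contains $q$. Thus $V_\tau\subseteq\{t_q>0\}$, and (4) is the required partition.

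b) Let $m>n$ be minimal with $2^m\ge2M(m+1)^{3n}$. Then $m=\log M+O_n(\log\log(M+3))$, and Lemma 17 applies with $r=m+1$. In each $V_\tau$ take a maximal family of points with pairwise disjoint carriers. The union of these carriers has at most $(n+1)m$ elements and meets the carrier of every point of $V_\tau$. List it as $q_{\tau,b}$, $b\in[(n+1)m]$, padding the list arbitrarily.

Call two words *compatible* if they have opposite signs in no position. This is the case whenever their sets $V_\tau$ intersect. Each word is compatible with at most $\Delta=(2m)^n$ words, including itself. A greedy coloring with $\Delta^2$ colors therefore gives different colors to any two distinct words that are compatible with a common word.

The sets
$$W_{\gamma,b}=\bigcup_{\tau\text{ of color }\gamma}\big(V_\tau\cap\{t_{q_{\tau,b}}>0\}\big)$$
form an open cover with $\Delta^2(n+1)m$ members. By a), it has a subordinate partition $(\rho'_\nu)$ of cost $O_n(\log m)$. The products $\rho_\tau\rho'_\nu$ form a partition of cost $m+O_n(\log m)$.

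To see that it is subordinate, fix $\tau$ and $\nu$, and let $\{\rho'_\nu>0\}\subseteq W_{\gamma,b}$. A point where $\rho_\tau\rho_\nu'>0$ lies in $V_\tau\cap V_{\tau'}\cap\{t_{q_{\tau',b}}>0\}$ for some word $\tau'$ of color $\gamma$. This word is compatible with $\tau$. It is therefore determined by $\tau$ and $\gamma$, and does not depend on the point. ∎

**Theorem 19 (The number of absolute values in the analytic class).** *Let $c$ be a regular switching function of class $C^\omega$, and let $N=N(c)$.*

*a) Some switching function of class $C^\omega$ with at most $\log N+O_n(\log\log(N+3))$ switches simulates $c$.*

*b) Let $(f,c)$ be a $C^\omega$ procedure for $\varphi$. If the $N$ functions $F^\sigma$ with $\sigma\in\{-1,1\}^s$ and $S_\sigma\neq\emptyset$ are distinct, then $\mu_\omega(\varphi)\ge\log N$. They are distinct for all $f$ outside finitely many hyperplanes of $C^\omega(\mathbb R^{n+2s})$.*

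*Proof.* a) *Step 1: counting signatures.* Let $\mathcal S=\{\sigma:S_\sigma\ne\emptyset\}$ and $\mathcal S_0=\mathcal S\cap\{-1,1\}^s$. Every nonempty subset $B$ of the discrete cube has a point with at most $\log|B|$ neighbors in $B$. This follows by induction, splitting $B$ along a nonconstant coordinate and passing to the smaller part. Hence $\mathcal S_0$ can be ordered so that each element has at most $\log N$ later neighbors.

Each $\sigma\in\mathcal S$ has at most $n$ zeros, and by Lemma 6 all its completions by signs lie in $\mathcal S_0$. So $\sigma$ is determined by its first completion and at most $n$ later neighbors of that completion. This gives
$$|\mathcal S|\le N(1+\log N)^n. \tag{5}$$

*Step 2: a partition indexed by signatures.* Let $\sigma(x,\varepsilon)$ be $\operatorname{sign}z(x)$ with all entries set to zero for which $|z_i(x)|\le\varepsilon$. For $x$ near a given $x_0$ and small $\varepsilon$, it agrees with $\operatorname{sign}z(x_0)$ wherever the latter is nonzero. It then lies in $\mathcal S$ by Lemma 6. Gluing these local bounds yields a continuous $\varepsilon_0(x)>0$ such that $\sigma(x,\varepsilon)\in\mathcal S$ for $0<\varepsilon<\varepsilon_0(x)$.

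Let $t_\sigma(x)$ be the fraction of these $\varepsilon$ for which $\sigma(x,\varepsilon)=\sigma$, that is,
$$t_\sigma=\frac1{\varepsilon_0}\Big(\min\Big\{\varepsilon_0,\ \min_{\sigma_i\ne0}\sigma_iz_i\Big\}-\max_{\sigma_i=0}|z_i|\Big)_+ ,\qquad\sigma\in\mathcal S.$$
This is a partition of unity with $\{t_\sigma>0\}\subseteq U_\sigma$. A carrier contains at most one signature with any given number of zeros. All its members arise from the one with the most zeros by filling in signs. Thus the partition has size $O_n(|\mathcal S|)$.

*Step 3: cutoff functions.* Put $\delta=1/(3n+3)$. View $t$ as a map into the simplicial complex generated by its carriers, which has dimension at most $n$. After a number of barycentric subdivisions depending only on $n$, every open vertex star has diameter less than $\delta$ in the maximum norm. The new barycentric coordinates, composed with $t$, still form a partition of size $O_n(|\mathcal S|)$.

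By Lemma 18 b) and (5), there is thus a partition $\rho_\nu=R_\nu(x,|u|)$ of cost at most $\log N+O_n(\log\log(N+3))$, such that every $t_\sigma$ varies by less than $\delta$ on every set $\{\rho_\nu>0\}$. Discard the members that vanish identically. Choose $x_\nu$ with $\rho_\nu(x_\nu)>0$, choose $\sigma(\nu)$ with $t_{\sigma(\nu)}(x_\nu)\ge3\delta$, and put
$$\eta_\sigma=\sum_{\nu:\ t_\sigma(x_\nu)\ge\delta}\rho_\nu .$$
Then
$$\eta_\sigma(x)>0\ \Rightarrow\ t_\sigma(x)>0,\qquad\qquad \rho_\nu(x)>0\ \Rightarrow\ \eta_{\sigma(\nu)}(x)=1. \tag{6}$$
The first implication is immediate. For the second, $t_{\sigma(\nu)}(x)>2\delta$, so $t_{\sigma(\nu)}(x_{\nu'})>\delta$ for every $\nu'$ with $\rho_{\nu'}(x)>0$.

*Step 4: the procedure.* Write $i_1(\sigma)<\dots<i_r(\sigma)$ for the zeros of $\sigma$, and identify $\mathbb R^{\alpha(\sigma)}$ with $\mathbb R^r$. After the switches $u$, introduce for each $r\in[n]$ a block $w^r\in\mathbb R^r$ of switches by
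$$w^r_l=\sum_{\sigma\in\mathcal S,\ |\alpha(\sigma)|=r}\eta_\sigma(x)\,Z^\sigma_{i_l(\sigma)}(x,|w^r|),\qquad l\in[r].$$
The right-hand side is an analytic function of $x$, $|u|$ and $|w^r_{<l}|$. This defines an analytic switching function with $n(n+1)/2$ switches in addition to $u$.

Suppose that $\eta_\sigma(x)=1$ and $|\alpha(\sigma)|=r$. By (6) and Step 2, one has $x\in U_\sigma$, and all other terms of the block vanish. Then (1) and induction on $l$ give $w^r=z_{\alpha(\sigma)}$. With $w^0$ the empty vector, (1) and (6) yield
$$\varphi(x)=\sum_\nu R_\nu(x,|u|)\,F^{\sigma(\nu)}\big(x,|w^{r(\nu)}|\big),\qquad r(\nu)=|\alpha(\sigma(\nu))|,$$
for every analytic $f$. This proves a).

b) Let $(\hat f,\hat c)$ be an analytic procedure for $\varphi$ with $m$ switches. The closed sets $\{\tau_j\hat z_j\ge0\text{ for all }j\}$, $\tau\in\{-1,1\}^m$, cover $\mathbb R^n$, and $\varphi=\hat F^\tau$ on each of them. For $\sigma\in\mathcal S_0$, one of them contains a nonempty open subset of the open set $S_\sigma$. The identity theorem gives $F^\sigma=\hat F^\tau$ on $\mathbb R^n$. If the $F^\sigma$ are distinct, then $2^m\ge N$.

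Finally, let $\sigma\ne\sigma'$ in $\mathcal S_0$, fix $x\in S_\sigma$, and let $i$ be the first index at which they differ. Then $Y_i^\sigma(x)=-Y_i^{\sigma'}(x)\ne0$. So $F^\sigma(x)$ and $F^{\sigma'}(x)$ are the values of $f$ at two different points, which do not depend on $f$. Their equality defines a hyperplane, and there are finitely many pairs $\sigma,\sigma'$. ∎

**Example 20 (Least absolute deviations, continued).** In Example 4 all $\beta_i$ equal 1, so Theorem 11 applies at any vertex of the arrangement. The $s$ sheets intersect pairwise, so they receive different labels in Lemma 13 a). The functions $F^\sigma$ are distinct, since $F^\sigma>F^{\sigma'}$ on $S_\sigma$ for $\sigma'\ne\sigma$. For one and the same convex piecewise linear function, this gives
$$\mu_\infty(\varphi)=n,\qquad \mu_\omega(\varphi)=n\log s+O_n(\log\log(s+3)),\qquad \mu_\infty^{\mathrm{LIKQ}}(\varphi)=s .$$

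## 7 Conclusion and Outlook

Generically, LIKQ holds for the given procedure, and as a consequence the function needs at most $n$ absolute values. These two advantages cannot in general be had at once. Keeping LIKQ everywhere can force all $s$ switches to be retained, although keeping it at any prescribed finite set of minimizers costs no extra switch. For analytic operations, the elementary bound obtained by counting pieces is sharp up to a term of lower order.

Two questions remain open. The first is whether the term $\log\log N$ in Theorem 19 is necessary. The second is whether the leading term $\log N$ persists for polynomial operations, where neither the approximation in (T3) nor the division in (4) is available.
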